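# A SHORT PROOF OF THE REGRET BOUND FOR MARKOV STACKELBERG GAMES WITH A MYOPIC QUANTAL FOLLOWER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Theorem 1 of the source paper [S], a $\sqrt T$ regret bound for a value-biased algorithm in Markov Stackelberg games with a myopic quantal follower. The algorithm and hypotheses are unchanged: realizability, Bellman completeness, boundedness, and finite covering numbers and decoupling coefficients. We bound the regret by a constant plus a multiple of one random variable whose exponential moment is at most one. The proof uses no stopping times, Freedman inequality or second-order expansion of the follower's response.

For every rationality parameter $\eta>0$, we obtain the bound of [S] with one misplaced factor corrected. For $\eta\ge1$, we also obtain the bound as printed, with any constants for which the response lemma of [S] holds. If those constants are $O(\eta)$, we show that the printed form is false for small $\eta$.

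## 1 INTRODUCTION

In a Markov Stackelberg game, a leader announces a policy and a follower responds to it. The leader never sees the follower's rewards and must learn his response from his actions. The algorithm of [S] does so by maximizing an estimated value minus two empirical losses. Its main theorem asserts that, with probability at least $1-3\delta$,

$$
\mathrm{Reg}(T)\le\Big(H(\beta_1+\beta_2)+4C_\eta^2d_1+16(C_0+C_1)^2d_2\Big)\sqrt T+O\big(H\log(H/\delta)\big).\tag{1.1}
$$

Here $\beta_1,\beta_2$ are logarithmic covering terms and $d_1,d_2$ are decoupling coefficients. All constants are defined below. The text of [S] available to us consists of its appendices, from which we take the algorithm, the hypotheses and (1.1). We do not treat its second theorem, on learning from human feedback.

The proof in [S] rests on nine lemmas, three of them imported from Chen et al. (2023), and applies Freedman's inequality five times. Ours has three short lemmas and uses only Jensen's inequality, Markov's inequality and Hoeffding's lemma. Three observations account for the difference.

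- **Deviations can be averaged.** The regret depends only on a weighted average of the estimation deviations. Jensen's inequality controls that average, so no bound uniform over episodes or steps is needed.
- **Decoupling can be integrated.** The follower's decoupling inequality holds for all sequences of points. Integrating it over fresh samples replaces three applications of Freedman's inequality.
- **One order suffices.** A one-line estimate bounds the response error by the first absolute moment of the centered reward error.

**A correction.** The last step of [S] interchanges two multipliers, which leaves the follower's quadratic error uncancelled. Pairing them correctly in its displays (B.3) and (B.6) gives $d_2$ the coefficient $32C_\eta^2(C_0+C_1)^2$. We obtain $4C_\eta^2(C_0+C_1)^2$. Corollary 1 gives conditions under which (1.1) itself follows, and Proposition 1 shows that some condition is necessary.

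**Related work.** The objective, and the plan of cancelling its losses against a decoupling inequality, come from Liu et al. (2023). The decoupling coefficients follow Dann et al. (2021) and Xiong et al. (2022). The centered reward error, the value decomposition and the comparison of Hellinger distance with variance are due to Chen et al. (2023). We prove the versions we need.

Our concentration lemma is the standard exponential-martingale argument (T. Zhang, 2006; 2023), which [S] also uses. Averaging exponential-moment bounds is a rule of the calculus developed by Koolen et al. (2016) and Grünwald et al. (2023). W. Zhang (2026) obtains sharper rates for finite linear games with a different algorithm. Our contribution is the shorter argument and the corrected constant.

## 2 PRELIMINARIES

**The game.** An episode starts at $s_1$ and has $H$ steps, with transitions $P_h$, leader rewards $u_h(s,a,b)\in[0,1]$ and follower rewards $r_h(s,a,b)$. The follower's action set $\mathcal B$ is finite. The leader announces a policy $\pi\in\Pi$, where $\pi_h(a\mid s,b)$ may or may not depend on $b$. For a reward model $r^\theta$ with $\theta\in\Theta$, put

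$$
r_h^{\pi,\theta}(s,b)=\mathbb E_{a\sim\pi_h(\cdot\mid s,b)}\,r_h^\theta(s,a,b),\qquad
\nu_h^{\pi,\theta}(b\mid s)\propto\exp\big(\eta\,r_h^{\pi,\theta}(s,b)\big).
$$

The follower plays $\nu^{\pi,\theta^*}$, where $r=r^{\theta^*}$. We write $\mathbb E^\pi$ for expectation over a fresh episode under $\pi$ and this response, with all other arguments held fixed. The leader's value and regret are

$$
J(\pi)=\mathbb E^\pi\sum_{h=1}^Hu_h,\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{\pi\in\Pi}J(\pi)-J(\pi^t)\Big).
$$

**Values and errors.** Let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_H$ be a class of functions of $(s,a,b)$. For $f=(U,\theta)\in\mathcal U\times\Theta$, set $W_{H+1}^f=0$ and

$$
W_h^f(s)=\max_{\pi\in\Pi}\big\langle U_h(s,\cdot,\cdot),\ \pi_h\otimes\nu_h^{\pi,\theta}(\cdot,\cdot\mid s)\big\rangle .
$$

A policy is *greedy* for $f$ if it attains all these maxima. As usual, greedy policies and the maximizers below are taken to exist and be measurable. Define the target, its conditional mean and the Bellman error by

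$$
y_h^f=u_h(s_h,a_h,b_h)+W_{h+1}^f(s_{h+1}),\qquad m_h^f=u_h+P_hW_{h+1}^f,\qquad \ell_h^f=U_h-m_h^f.
$$

Define $f^*=(U^*,\theta^*)$ by the backward recursion $U_h^*=m_h^{f^*}$. Backward induction gives $J(\pi)\le W_1^{f^*}(s_1)$ for every $\pi\in\Pi$. The follower's centered reward error, written $\mathcal T_h^\pi(r^\theta_h-r_h)$ in [S], is

$$
g_h^{\pi,\theta}(s,b)=\big(r_h^{\pi,\theta}-r_h^{\pi,\theta^*}\big)(s,b)-\mathbb E_{b'\sim\nu_h^{\pi,\theta^*}(\cdot\mid s)}\big(r_h^{\pi,\theta}-r_h^{\pi,\theta^*}\big)(s,b').
$$

**The algorithm.** Superscript $i$ marks data from episode $i$, and $x_h^i=(s_h^i,a_h^i,b_h^i)$. The two losses are

$$
L_{h,1}^t(\theta)=-\sum_{i<t}\log\nu_h^{\pi^i,\theta}(b_h^i\mid s_h^i),
$$

$$
L_{h,2}^t(f)=\sum_{i<t}\big(U_h(x_h^i)-y_h^{f,i}\big)^2-\inf_{U'\in\mathcal U_h}\sum_{i<t}\big(U'(x_h^i)-y_h^{f,i}\big)^2.
$$

In episode $t$, the leader plays a greedy policy $\pi^t$ for

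$$
f^t=(U^t,\theta^t)\in\arg\max_{f=(U,\theta)}\Big\{W_1^f(s_1)-\frac1{\sqrt T}\sum_{h=1}^H\big(L_{h,1}^t(\theta)+L_{h,2}^t(f)\big)\Big\}.\tag{2.1}
$$

**Assumption 1 (Realizability, completeness and boundedness).** We have $f^*\in\mathcal U\times\Theta$. For every $f=(U,\theta)$ and $h$, we have $m_h^f\in\mathcal U_h$, $0\le r_h^\theta\le1$ and $0\le U_h\le H$. Also, $|U_h(s_h,a_h,b_h)-y_h^f|\le H$ on every trajectory.

The last bound is automatic under the usual normalization $0\le U_h\le H-h+1$.

**Assumption 2 (Decoupling coefficients).** For every $\mu\in(0,1]$, every sequence $f^1,\dots,f^T$ with greedy policies $\pi^t$, and all points $(s_h^t,b_h^t)$,

$$
\sum_{t,h}\mathbb E^{\pi^t}\ell_h^{f^t}\le\mu\sum_{t,h}\sum_{i<t}\mathbb E^{\pi^i}\big(\ell_h^{f^t}\big)^2+\frac{d_1}\mu,\tag{2.2}
$$

$$
\sum_{t,h}\big|g_h^{\pi^t,\theta^t}(s_h^t,b_h^t)\big|\le\mu\sum_{t,h}\sum_{i<t}g_h^{\pi^i,\theta^t}(s_h^i,b_h^i)^2+\frac{d_2}\mu.\tag{2.3}
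$$

**Covering numbers.** Let $N_1$ be the size of a $1/T$-net in $\Theta$ for the distance

$$
\sup_{\pi,h}\ \eta\,\|r_h^{\pi,\theta}-r_h^{\pi,\tilde\theta}\|_\infty .
$$

Let $N_2$ bound, for each $h$, the size of a $1/T$-net in $\mathcal U\times\Theta$ for the distance

$$
\max\big\{\|U_h-\tilde U_h\|_\infty,\ \|W_{h+1}^f-W_{h+1}^{\tilde f}\|_\infty\big\}.
$$

These distances are dominated by $\rho_1$ and $\rho_2$ of [S], so its covering numbers may be used.

**Notation.** Put $c=1+1/\eta$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. A *softmax triple* $(p,q,g)$ is formed from vectors $v,v'\in[0,1]^{\mathcal B}$ by

$$
p\propto e^{\eta v},\qquad q\propto e^{\eta v'},\qquad g=v'-v-\mathbb E_p(v'-v).
$$

Note that $|g|\le2$. At every state, $(\nu_h^{\pi,\theta^*},\nu_h^{\pi,\theta},g_h^{\pi,\theta})$ is such a triple.

## 3 MAIN RESULT

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta>0$, $\delta\in(0,1)$ and $K=(e^{2\eta}-1)/4$. With probability at least $1-\delta$, algorithm (2.1) satisfies*

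$$
\mathrm{Reg}(T)\le\big(H\beta+3d_1+4c^2H^2K^2d_2\big)\sqrt T,
$$

*where*

$$
\beta=2\log\frac{N_1}\delta+2H^2\log\frac{N_2}\delta+8H+2.
$$

*The same holds for any other $K\ge\eta/2$ such that $\mathrm{TV}(p,q)\le K\,\mathbb E_p|g|$ for all softmax triples.*

To compare this with (1.1), recall the constants of [S]:

$$
\beta_1=2\log\frac{HN_1}\delta+8,\qquad \beta_2=4H^2\log\frac{HN_2}\delta+5,\qquad C_\eta=\frac{1+2\log|\mathcal B|}\eta+2.
$$

The constants $C_0,C_1\ge0$ enter [S] only through its Lemma 10, whose one-state form is

$$
H\|p-q\|_1\le C_0\,\mathbb E_p|g|+C_1\,\mathbb E_p\,g^2\quad\text{for all softmax triples}.\tag{3.1}
$$

We call $(C_0,C_1)$ *admissible* if (3.1) holds and $C_0\ge\eta H$. When $|\mathcal B|\ge2$, the second condition follows from the first by letting $v'\to v$. We use (3.1) as the definition because the appendix of [S] gives no value for $C_0$, and its formula for $C_1$ has no factor $H$ to match the left side.

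**Corollary 1.** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$.*

*(i) For every $\eta>0$ and every admissible pair,*

$$
\mathrm{Reg}(T)\le\Big(H(\beta_1+\beta_2)+3d_1+4C_\eta^2(C_0+C_1)^2d_2\Big)\sqrt T.
$$

*(ii) If $\eta\ge1$, then (1.1) holds for every admissible pair, without its additive term.*

*(iii) For every $\eta>0$, the bound (1.1) holds without its additive term whenever*

$$
4(C_0+C_1)\ge H\varphi(\eta),\qquad \varphi(\eta)=\frac{(1+\eta)(e^{2\eta}-1)}{2\eta}.
$$

*This includes $C_0=2\eta H$ for $1/5\le\eta\le1$.*

**Proposition 1.** *Suppose that, for $H=1$ and $|\mathcal B|=2$, the constants satisfy $C_0+C_1=O(\eta)$ as $\eta\to0$. Then the guarantee (1.1) fails on some instances satisfying Assumptions 1 and 2.*

Proposition 1 applies, for example, to $C_0=2\eta H$ with the formula for $C_1$ in [S]. Appendices A and B contain the whole proof of Theorem 1. Appendix C concerns only the comparison with the printed constants.

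## REFERENCES

[S] The source paper. Appendices A–D: *Technical Lemmas*; *Proof of Theorem 1*; *Proof of Decoupling Coefficient Bounds*; *Proof of Theorem 2*.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

S. Chen, M. Wang and Z. Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

C. Dann, M. Mohri, T. Zhang and J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*, 2021.

P. Grünwald, M. Pérez-Ortiz and Z. Mhammedi. Exponential stochastic inequality. arXiv:2304.14217, 2023.

W. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. arXiv:1605.06439, 2016.

Z. Liu, M. Lu, W. Xiong, H. Zhong, H. Hu, S. Zhang, S. Zheng, Z. Yang and Z. Wang. Maximize to explore: One objective function fusing estimation, planning, and exploration. arXiv:2305.18258, 2023.

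W. Xiong, H. Zhong, C. Shi, C. Shen and T. Zhang. A self-play posterior sampling algorithm for zero-sum Markov games. arXiv:2210.01907, 2022.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

T. Zhang. *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press, 2023.

W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

## A TECHNICAL LEMMAS

We use Hoeffding's lemma: if $Y$ lies in an interval of length $H$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2H^2/8}$ for all real $\lambda$. We also use the following consequence of $e^w\ge1+w$:

$$
1-e^{-w}\ge\frac w{1+w}\qquad(w\ge0).\tag{A.1}
$$

**Lemma 1 (Exponential moment over a net).** *Let $D^i$ consist of the policy and trajectory of episode $i$. Let $\{z_f\}$ be a family of bounded functions of such a record, each uniformly within $\epsilon$ of one of $N$ fixed members. For each $t$, there is a random variable $\xi$ with $\mathbb Ee^\xi=1$ such that, for all $f$,*

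$$
\sum_{i<t}\big(1-\mathbb E^{\pi^i}e^{-z_f}\big)\le\sum_{i<t}z_f(D^i)+\log N+\xi+2(t-1)\epsilon.
$$

*Proof.* We use the martingale of T. Zhang (2023, Lemma 13.1), at a fixed time:

$$
M_f=\prod_{i<t}\frac{e^{-z_f(D^i)}}{\mathbb E^{\pi^i}e^{-z_f}}.
$$

For fixed $f$, each factor has conditional mean one given the earlier episodes, so $\mathbb EM_f=1$. Let $e^\xi$ be the average of $M_f$ over the $N$ fixed members.

Replacing $z_f$ by a nearest fixed member changes each factor by a ratio of at most $e^{2\epsilon}$. Hence $M_f\le Ne^{\xi+2(t-1)\epsilon}$ for every $f$. Take logarithms and use $-\log w\ge1-w$. $\square$

**Lemma 2 (Softmax comparison).** *Every softmax triple satisfies*

$$
\mathrm{TV}(p,q)\le\frac{e^{2\eta}-1}4\,\mathbb E_p|g|,\qquad 1-\mathbb E_p\sqrt{q/p}\ge\frac{\mathbb E_p\,g^2}{8c^2}.
$$

*Proof.* The second inequality is a version of Lemma G.2 of Chen et al. (2023). For both, write

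$$
x=\log(q/p)=\eta g-\log\mathbb E_pe^{\eta g}.
$$

Since $\mathbb E_pg=0$, Jensen's inequality gives $x\le\eta g$. Convexity of $w\mapsto e^{\eta w}$ on $[0,2]$ then gives

$$
\mathrm{TV}(p,q)=\mathbb E_p(e^x-1)_+\le\mathbb E_p\big(e^{\eta g_+}-1\big)\le\frac{e^{2\eta}-1}2\,\mathbb E_p\,g_+=\frac{e^{2\eta}-1}4\,\mathbb E_p|g|.
$$

Next, $\log\mathbb E_pe^{\eta g}$ lies between the extreme values of $\eta g$, which differ by at most $2\eta$. Thus $|x|\le2\eta$, and

$$
1-\mathbb E_pe^{x/2}\overset{(a)}=\frac12\,\mathbb E_p\big(e^{x/2}-1\big)^2\overset{(b)}\ge\frac{\mathbb E_p\,x^2}{8(1+\eta)^2}\overset{(c)}\ge\frac{\mathbb E_p\,g^2}{8c^2}.
$$

Here (a) uses $\mathbb E_pe^x=1$. Step (b) uses $|e^{x/2}-1|\ge1-e^{-|x|/2}$ and (A.1). Step (c) uses $\mathbb E_px^2\ge\mathrm{Var}_p\,x=\eta^2\,\mathbb E_pg^2$. $\square$

**Lemma 3 (Loss gaps).** *Under Assumption 1, for each $t,h$ there are random variables $\xi_{t,h},\xi'_{t,h}$ with $\mathbb Ee^{\xi_{t,h}}=\mathbb Ee^{\xi'_{t,h}}=1$ such that, for all $f=(U,\theta)$,*

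$$
L_{h,1}^t(\theta^*)-L_{h,1}^t(\theta)\le-\frac1{4c^2}\sum_{i<t}\mathbb E^{\pi^i}\big(g_h^{\pi^i,\theta}\big)^2+2\big(\log N_1+\xi_{t,h}\big)+\frac{4(t-1)}T,\tag{A.2}
$$

$$
L_{h,2}^t(f^*)-L_{h,2}^t(f)\le-\frac13\sum_{i<t}\mathbb E^{\pi^i}\big(\ell_h^f\big)^2+2H^2\big(\log N_2+\xi'_{t,h}\big)+\frac{16H(t-1)}T.\tag{A.3}
$$

*Proof.* For the follower, take

$$
z_\theta=\frac12\log\frac{\nu_h^{\pi,\theta^*}(b_h\mid s_h)}{\nu_h^{\pi,\theta}(b_h\mid s_h)}.
$$

Moving all scores of a softmax by at most $1/T$ moves its log-probabilities by at most $2/T$. So Lemma 1 applies with $N=N_1$ and $\epsilon=1/T$. Lemma 2, applied conditionally on $s_h$, gives

$$
1-\mathbb E^\pi e^{-z_\theta}\ge\frac{\mathbb E^\pi(g_h^{\pi,\theta})^2}{8c^2}.
$$

Since $2\sum_{i<t}z_\theta(D^i)=L_{h,1}^t(\theta)-L_{h,1}^t(\theta^*)$, this proves (A.2).

For the leader, abbreviate the values of $U_h,m_h^f,y_h^f,\ell_h^f$ on a trajectory by $U,m,y,\ell$. Set

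$$
X_f=(U-y)^2-(m-y)^2=\ell^2-2\ell\,(y-m).
$$

By Assumption 1, $(U,m,y)$ lies in the convex region where $\max-\min\le H$. On this region the gradient of $X_f$ in these three variables has $\ell^1$-norm

$$
2\big(|U-y|+|m-y|+|U-m|\big)\le4H.
$$

Passing to a net point moves each variable by at most $1/T$. So Lemma 1 applies to $z_f=X_f/H^2$ with $N=N_2$ and $\epsilon=4/(HT)$.

Given $(s_h,a_h,b_h)$, the target $y$ has mean $m$ and lies in an interval of length $H$. Hoeffding's lemma, followed by (A.1) and $\ell^2\le H^2$, gives

$$
\mathbb E\big[e^{-z_f}\mid s_h,a_h,b_h\big]\le e^{-\ell^2/(2H^2)}\le1-\frac{\ell^2}{3H^2}.
$$

Therefore, for all $f$,

$$
\frac13\sum_{i<t}\mathbb E^{\pi^i}(\ell_h^f)^2\le\sum_{i<t}X_f(D^i)+R,\qquad R=H^2\big(\log N_2+\xi'_{t,h}\big)+\frac{8H(t-1)}T.\tag{A.4}
$$

We use (A.4) twice. First, completeness allows $U'=m_h^f$ in the infimum defining $L_{h,2}^t(f)$. Hence

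$$
L_{h,2}^t(f)\ge\sum_{i<t}X_f(D^i)\ge\frac13\sum_{i<t}\mathbb E^{\pi^i}(\ell_h^f)^2-R.
$$

Second, let $f'$ be $f^*$ with $U_h^*$ replaced by $U'\in\mathcal U_h$. Then $y_h^{f'}=y_h^{f^*}$ and $m_h^{f'}=U_h^*$, so

$$
L_{h,2}^t(f^*)=\sup_{U'\in\mathcal U_h}\Big(-\sum_{i<t}X_{f'}(D^i)\Big)\le R.
$$

Subtracting proves (A.3). $\square$

## B PROOF OF THEOREM 1

Since $J(\pi)\le W_1^{f^*}(s_1)$ for all $\pi$,

$$
\mathrm{Reg}(T)\le\underbrace{\sum_t\big(W_1^{f^*}(s_1)-W_1^{f^t}(s_1)\big)}_{I_1}+\underbrace{\sum_t\big(W_1^{f^t}(s_1)-J(\pi^t)\big)}_{I_2}.
$$

The following two sums will cancel between $I_1$ and $I_2$:

$$
S_1=\sum_{t,h}\sum_{i<t}\mathbb E^{\pi^i}\big(\ell_h^{f^t}\big)^2,\qquad S_2=\sum_{t,h}\sum_{i<t}\mathbb E^{\pi^i}\big(g_h^{\pi^i,\theta^t}\big)^2.
$$

**Bounding $I_1$.** Comparing $f^t$ with $f^*$ in (2.1) gives

$$
I_1\le\frac1{\sqrt T}\sum_{t,h}\Big(L_{h,1}^t(\theta^*)-L_{h,1}^t(\theta^t)+L_{h,2}^t(f^*)-L_{h,2}^t(f^t)\Big).
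$$

Apply Lemma 3 and use $\sum_t(t-1)/T\le T/2$. We obtain

$$
I_1\le-\frac{S_1}{3\sqrt T}-\frac{S_2}{4c^2\sqrt T}+H\sqrt T\Big(2\log N_1+2H^2\log N_2+8H+2+2(1+H^2)\bar\xi\Big),\tag{B.1}
$$

where

$$
\bar\xi=\frac1{TH(1+H^2)}\sum_{t,h}\big(\xi_{t,h}+H^2\xi'_{t,h}\big).
$$

**Bounding $I_2$.** Let $\pi$ be greedy for $f=(U,\theta)$. Then

$$
\begin{aligned}
\mathbb E^\pi W_h^f(s_h)&\overset{(a)}\le\mathbb E^\pi U_h+H\,\mathbb E^\pi\,\mathrm{TV}\big(\nu_h^{\pi,\theta^*}(\cdot\mid s_h),\nu_h^{\pi,\theta}(\cdot\mid s_h)\big)\\
&\overset{(b)}\le\mathbb E^\pi\big[u_h+W_{h+1}^f(s_{h+1})+\ell_h^f\big]+HK\,\mathbb E^\pi\big|g_h^{\pi,\theta}\big|.
\end{aligned}
$$

Step (a) replaces the modeled response by the true one and uses $0\le U_h\le H$. Step (b) uses the definition of $\ell_h^f$ and Lemma 2, or the stated property of $K$. Summing over $h$ telescopes, so

$$
I_2\le\sum_{t,h}\mathbb E^{\pi^t}\ell_h^{f^t}+HK\sum_{t,h}\mathbb E^{\pi^t}\big|g_h^{\pi^t,\theta^t}\big|.\tag{B.2}
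$$

Now hold the realized sequence $(f^t,\pi^t)_{t\le T}$ fixed. Inequality (2.3) holds for all choices of points. We may therefore draw its points from fresh episodes under $\pi^1,\dots,\pi^T$ and average over those episodes alone. This gives, for every $\mu\in(0,1]$,

$$
\sum_{t,h}\mathbb E^{\pi^t}\big|g_h^{\pi^t,\theta^t}\big|\le\mu S_2+\frac{d_2}\mu.\tag{B.3}
$$

Use (2.2) with $\mu=1/(3\sqrt T)$ and (B.3) with $\mu=1/(4c^2HK\sqrt T)$. The second value is at most one because $4c^2K\ge2(1+\eta)^2/\eta\ge8$. Then (B.2) becomes

$$
I_2\le\frac{S_1}{3\sqrt T}+\frac{S_2}{4c^2\sqrt T}+\big(3d_1+4c^2H^2K^2d_2\big)\sqrt T.\tag{B.4}
$$

**Conclusion.** When (B.1) and (B.4) are added, $S_1$ and $S_2$ cancel. The only random term left is $\bar\xi$, a convex combination of variables with exponential moment one. Jensen's inequality gives $\mathbb Ee^{\bar\xi}\le1$, whatever the dependence among them. By Markov's inequality, $\bar\xi\le\log(1/\delta)$ with probability at least $1-\delta$. Substituting this into (B.1) proves the theorem. $\square$

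## C COMPARISON WITH THE PRINTED CONSTANTS

**Proof of Corollary 1.** First,

$$
\beta_1+\beta_2-\beta\ge(2+4H^2)\log H+11-8H.
$$

The right side equals $3$ at $H=1$. For $H\ge2$, it is at least $2(H-2)^2+4$, since $\log H\ge1/2$. Thus $\beta\le\beta_1+\beta_2$. Also $c\le C_\eta$ and $3\le4C_\eta^2$.

For an admissible pair, $g^2\le2|g|$ allows $K=(C_0+2C_1)/(2H)$ in Theorem 1. The coefficient of $d_2$ is then

$$
c^2(C_0+2C_1)^2\le4c^2(C_0+C_1)^2.
$$

This proves (i). It also proves (ii), because $c\le2$ when $\eta\ge1$.

With $K=(e^{2\eta}-1)/4$, the coefficient of $d_2$ is $H^2\varphi(\eta)^2$, which proves the first claim of (iii). The function $\varphi$ is convex on $(0,\infty)$ because its power series has positive coefficients. Since $\varphi(1/5)<1.48$ and $\varphi(1)<6.4$, we have $\varphi(\eta)\le8\eta$ on $[1/5,1]$. This proves the last claim. $\square$

**Proof of Proposition 1.** We use the bandit lower bound of Auer et al. (2002, Appendix A). Let $T\ge n\ge2$, and consider $n$ Bernoulli arms, one with mean $\frac12+\frac14\sqrt{n/T}$ and the others with mean $\frac12$. Every algorithm has expected pseudo-regret at least $\sqrt{nT}/20$ for some position of the best arm.

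Take $H=1$, one state, $\mathcal A=\Theta=\{1,\dots,n\}$ and $\mathcal B=\{0,1\}$. Let $\Pi$ consist of the $n$ pure actions, and set

$$
u(a,b)=b,\quad \mathcal U_1=\{u\},\quad r^\theta(a,b)=b\,\mathbf 1\{a=\theta\},\quad \eta=\log\frac{2n+1}{2n-1},\quad T=n^3.
$$

The follower plays $b=1$ with probability $\frac12+\frac1{4n}$ if $a=\theta^*$, and with probability $\frac12$ otherwise. This is the bandit above, so $\mathbb E\,\mathrm{Reg}(T)\ge\sqrt{nT}/20$ for some $\theta^*$.

Assumption 1 holds, both covering numbers are at most $n$, and $d_1=0$ because $\ell\equiv0$. To bound $d_2$, write $g^t$ for the centered error of $\theta^t$. It is bounded by $1$ and depends on a point $x=(a,b)$ with $2n$ possible values. If $x_t$ has already occurred $k\ge1$ times, then

$$
|g^t(x_t)|\le\mu k\,g^t(x_t)^2+\frac1{4\mu k}\le\mu\sum_{i<t}g^t(x_i)^2+\frac1{4\mu k}.
$$

A first occurrence contributes at most $1\le1/\mu$. Summing shows that (2.3) holds with $d_2=O(n\log T)$.

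Finally, take $\delta=1/T$. Since $C_0+C_1=O(1/n)$, the right side of (1.1) is $O(\sqrt T\log n)$. Its failure event contributes at most $3\delta T=3$ to the expected regret. Hence (1.1) would give $\mathbb E\,\mathrm{Reg}(T)=O(\sqrt T\log n)$, which contradicts the lower bound for large $n$. $\square$
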